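# The Optimal Dimensionality Dependence of the PAC-Bayes Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for linear classifiers are often derived from a stochastic classifier whose weight vector is Gaussian. When the mean has length $\mu$ and the dimension is $d$, the bound of Jin and Wang has complexity term $\frac d2\ln(1+\mu^2/d)$, which grows like $d\ln\mu$. This paper asks how much of that term is necessary. For $d\ge3$ we prove a bound for the same classifier with complexity $\frac{d-2}{2}\ln\mu+O(d\ln\ln\mu)$, so the leading coefficient is more than halved. The term $\ln(n+1)$, where $n$ is the sample size, is replaced by $\ln\min\{\mu,\ln(en)\}$. For $\mu\ge d$ and large samples we prove a lower bound that matches up to the additive remainder. We also show that the earlier complexity term has the right leading constant for $\sqrt d\ll\mu\le d$. The optimal complexity therefore changes form at $\mu\approx d$.

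## 1 Introduction

The generalization error of a linear classifier can be controlled through its margins or through the dimension of the feature space. Each approach is now well understood on its own.

Langford and Shawe-Taylor [1] and McAllester [2] obtained dimensionality independent margin bounds by applying the PAC-Bayes theorem to Gaussian posteriors. Grønlund, Kamma and Larsen [3] gave nearly matching upper and lower bounds, and Larsen and Schalburg [4] closed the gap up to a constant factor when the dimension is unrestricted. Without margins, Kontorovich and Larsen [5] showed that first-order VC bounds are tight up to a constant factor for homogeneous halfspaces in dimension at least three.

Jin and Wang [6] combined margin and dimension in one relative entropy inequality. The bounds in [3, 4, 5] have unspecified multiplicative constants, so they do not determine its best form. Maurer [7] reduces its dependence on the sample size. For the complexity term, the best estimate we know is in [6] itself: the exact divergence between the posterior and the uniform prior is asymptotic to $(d-1)\ln\mu$.

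We show that the true coefficient of $\ln\mu$ is $(d-2)/2$. The reason is geometric. There are about $\mu^{d-1}$ distinguishable Gaussian posteriors. Under any one data distribution, however, those with a given error level have only about $\mu^{(d-2)/2}$ distinguishable loss functions. We prove this covering estimate, convert it to a relative entropy bound without losing a constant factor, and construct distributions that attain the result.

Section 2 recalls the earlier bound. Section 3 states the new results, and Section 4 concludes. The proofs follow the conclusion.

## 2 Background

Let $\mathcal D$ be a distribution on $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$, and let $\mathcal S$ consist of $n$ independent examples. Write $c_w(x)=\operatorname{sgn}\langle w,x\rangle$. For a unit vector $\hat w$ and $\mu>0$, the stochastic classifier $Q(\mu,\hat w)$ predicts with $c_w$, where $w\sim\mathcal N(\mu\hat w,I)$. Its true and empirical errors are

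$$
er_{\mathcal D}(Q(\mu,\hat w))=E_{\mathcal D}\,\overline\Phi\Big(\mu y\frac{\langle\hat w,x\rangle}{\|x\|}\Big),\qquad
er_{\mathcal S}(Q(\mu,\hat w))=E_{\mathcal S}\,\overline\Phi\Big(\mu y\frac{\langle\hat w,x\rangle}{\|x\|}\Big).
$$

Here $\overline\Phi$ is the standard Gaussian upper tail, and $\phi$ will denote the density. We write $kl(q\|p)$ for the Bernoulli relative entropy. Its one-sided version $kl_+(q\|p)$ equals $kl(q\|p)$ if $q<p$ and is zero otherwise.

**Theorem 2.1** ([6, Theorem 3.1]). *For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $\mu>0$ and all unit vectors $\hat w$ satisfy*

$$
kl\big(er_{\mathcal S}(Q(\mu,\hat w))\,\|\,er_{\mathcal D}(Q(\mu,\hat w))\big)\le\frac{\frac d2\ln(1+\frac{\mu^2}{d})+\ln\frac{n+1}{\delta}}{n}.\tag{1}
$$

For $n\ge8$, the result of [7] allows $2\sqrt n$ in place of $n+1$.

Changing the prior helps little. Averaging over rotations and using convexity shows that, for every prior, some $Q(\mu,\hat w)$ has at least as large a divergence from it as from the uniform prior. A direct application of the PAC-Bayes theorem to these posteriors therefore cannot give a worst-case coefficient below $d-1$.

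## 3 Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants. They do not depend on $d$, and neither do the constants in $O(\cdot)$. Our main result is the following.

**Theorem 3.1.** *Let $d\ge3$, $n\ge1$ and $\delta\in(0,1)$. For every $\mathcal D$, with probability at least $1-\delta$, all $\mu\ge1$ and all unit vectors $\hat w$ satisfy*

$$
kl\big(er_{\mathcal S}(Q(\mu,\hat w))\,\|\,er_{\mathcal D}(Q(\mu,\hat w))\big)\le
\frac{\frac{d-2}{2}\ln\mu+\ln\frac{\min\{\mu,\ln(en)\}}{\delta}+Cd\ln\ell}{n},\tag{2}
$$

*where $\ell=2+\ln\mu+\frac1d\ln\frac1\delta$.*

The two inequalities bound the same quantity, so they can be compared directly.

**Proposition 3.2.** *With $C$ as in (2), the bound (2) is sharper than (1) whenever $\mu\ge d\,\ell^{2C}$. For fixed $d$ and $\delta$, the supremum over $n$ of the ratio of their right-hand sides tends to $\frac{d-2}{2d}$ as $\mu\to\infty$.*

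One may also take the minimum of (2) and Maurer's version of (1), each at confidence $\delta/2$. For $n\ge14$ this minimum is never worse than (1), because $4\sqrt n\le n+1$.

The next theorem shows that (2) is optimal up to its remainder, even if one only wants upper bounds on the true error at a single $\mu$.

**Theorem 3.3.** *Let $d\ge3$ and $\nu=\min\{\mu,\mu^2/d\}$. Suppose that*

$$
\nu\ge C,\qquad \nu^{-d}\le\delta\le\tfrac18,\qquad n\ge\big((2+\mu/d)^d/\delta\big)^C.
$$

*There is a distribution $\mathcal D$ for which, with probability greater than $\delta$, some unit vector $\hat w$ satisfies*

$$
kl_+\big(er_{\mathcal S}(Q(\mu,\hat w))\,\|\,er_{\mathcal D}(Q(\mu,\hat w))\big)\ge
\frac{\frac{d-2}{2}\ln\nu+\ln\frac{\min\{\mu,\ln(en)\}}{\delta}-Cd\ln\ln\nu}{n}.\tag{3}
$$

Let $K(d,\mu,n,\delta)$ be the infimum of the numerators that make (1) valid, at the given $\mu$, for every distribution.

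**Corollary 3.4.** *Assume the conditions of Theorem 3.3. If $\mu\ge d$, then*

$$
K=\frac{d-2}{2}\ln\mu+\ln\frac{\min\{\mu,\ln(en)\}}{\delta}+O(d\ln\ln\mu).
$$

*If $\mu\le d$ and $\ln n=O(d)$, then*

$$
K=\frac d2\ln\frac{\mu^2}{d}+O\Big(d\ln\ln\frac{\mu^2}{d}\Big).
$$

Thus Theorem 2.1 has the correct leading term for $\sqrt d\ll\mu\le d$, and Theorem 3.1 has it for $\mu\ge d$.

### 3.1 Deterministic Classifiers

The usual passage from $Q(\mu,\hat w)$ to $c_{\hat w}$ doubles the error. Using one extra coordinate avoids this factor. Let $er_{\mathcal S,\gamma}(\hat w)$ be the fraction of examples with $y\langle\hat w,x\rangle\le\gamma\|x\|$.

**Corollary 3.5.** *Let $d\ge2$ and $n\ge16$. With probability at least $1-\delta$, all unit vectors $\hat w$ and all $\gamma\in(0,1]$ satisfy*

$$
kl_+\Big(er_{\mathcal S,\gamma}(\hat w)+\frac1n\,\Big\|\,er_{\mathcal D}(c_{\hat w})-\frac1n\Big)\le
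\frac{\frac{d-1}{2}\ln\frac1\gamma+\ln\frac1\delta+Cd\ln\ln\frac{n}{\gamma\delta}}{n}.
$$

In comparison, [6, Proposition 3.7] needs $\mu\gamma$ to be large for its multiplicative factor to approach one. Its coefficient of $\ln(1/\gamma)$ is then $d$.

## 4 Conclusion

We have determined the leading term of the dimensionality dependent margin bound for Gaussian stochastic classifiers. In fixed dimension, the coefficient of $\ln\mu$ is $(d-2)/2$, less than half of what the divergence from a prior gives.

The constant in our remainder has not been optimized, and we claim no numerical gain at moderate $\mu$. The lower bound concerns large samples. When $n$ is small relative to $\mu$, VC bounds can give better upper bounds on the error. The exact remainder and the best constant when $\mu^2$ is comparable to $d$ are not determined here.

## Proofs

Let $P$ be the law of the unit vector $z=yx/\|x\|$, let $P_n$ be its empirical measure, and put $R=P_n-P$. Define

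$$f_w(z)=\overline\Phi(\langle w,z\rangle).$$

For $w=\mu\hat w$, the two errors in (2) are $P_nf_w$ and $Pf_w$. Constants may change from line to line.

Put $\beta(x)=(1+x)\ln(1+x)-x$. For $a,x\ge0$,

$$\beta(ax)\ge\min\{a,a^2\}\beta(x),\qquad\beta(x)\le x\ln(1+x).\tag{4}$$

Besides textbook inequalities, we use four published results.

* **Hoeffding [8, Theorem 1].** If $q$ is the average of $n$ independent $[0,1]$-valued variables, not necessarily identically distributed, then $\Pr(n\,kl(q\|Eq)\ge u)\le2e^{-u}$.
* **Bennett's inequality in Hilbert space [9, Theorem 3.4].** Let $\xi$ take values in a separable Hilbert space, with $\|\xi-P\xi\|\le b$ and $P\|\xi-P\xi\|^2\le v$. With probability at least $1-2e^{-u}$,
$$\frac{nv}{b^2}\,\beta\Big(\frac{b\|R\xi\|}{v}\Big)\le u.$$
This implies Bernstein's bound $\|R\xi\|\le\sqrt{2vu/n}+bu/n$.
* **Haussler [10].** A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has, under any probability measure, an $L_1$ cover of radius $\epsilon\le1$ and size at most $e(d+1)(2e/\epsilon)^d$. This applies to $\{f_w\}$, a monotone transform of the linear functions.
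* **Gaussian approximation [11, Proposition 2.1].** Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^N$, with $n\ge4$ and $N\ge3$, whose coordinates have variance one and absolute value at most $B$. The probabilities that $n^{-1/2}\sum X_i$ and a centered Gaussian vector with the same covariance lie in any given rectangle differ by at most $C(B^2\ln^7(Nn)/n)^{1/6}$.

### Relative entropy estimates

**Lemma A.1.** *Let $0<p\le\frac12$, $q\in[0,1]$, $\Delta=|q-p|>0$ and $V(s)=s(1-s)$.*

*(a) We have*
$$\frac{\Delta^2}{2(p+\Delta)}\le kl(q\|p)\le\min\Big\{\frac{2\Delta^2}{p},\,8p\beta\Big(\frac\Delta p\Big)\Big\}.$$
*If $\Delta\le\kappa p$ with $\kappa<1$, then also $kl(q\|p)\le\Delta^2/(2(1-\kappa)V(p))$.*

*(b) Suppose $0<\eta\le\frac1{16}$, $q'\in[0,1]$, $|p'-p|\le\eta p$ and $\frac{q'-p'}{q-p}\ge1-\eta$. Then*
$$kl(q'\|p')\ge(1-2\sqrt\eta)\,kl(q\|p).$$

*Proof.* With $s_u=p+u(q-p)$, Taylor's formula gives

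$$
kl(q\|p)=\Delta^2\int_0^1\frac{1-u}{V(s_u)}du,\qquad
p\beta(\Delta/p)=\Delta^2\int_0^1\frac{1-u}{p+u\Delta}du\ge\frac{\Delta^2}{2(p+\Delta)}.
$$

(a) The inequalities $(1-u)V(p)\le V(s_u)\le p+\Delta$ give the lower bound and the upper bound $2\Delta^2/p$. If $\Delta\le p$, the latter is at most $8p\beta(\Delta/p)$. If $\Delta>p$, then $q>p$, and we split $1/V(s)=1/s+1/(1-s)$. The first part contributes $p\beta(\Delta/p)$, and the second at most $2\Delta^2\le4p\beta(\Delta/p)$. For the last assertion use $V(s_u)\ge(1-\kappa)V(p)$.

(b) Moving $q'$ toward $p'$ decreases $kl(q'\|p')$, so assume $q'-p'=(1-\eta)(q-p)$. Then $s'_u=p'+u(q'-p')$ satisfies

$$|s'_u-s_u|\le\eta(p+u\Delta)\le\frac{2\eta}{1-u}\min\{s_u,1-s_u\}.$$

Hence $V(s'_u)\le V(s_u)(1+\frac{2\eta}{1-u})$. The function $(1-u)/V(s_u)$ is nonincreasing by concavity of $V$, and so is $(1-u)/(1-u+2\eta)$. Chebyshev's integral inequality and $\ln(1+x)\le\sqrt x$ yield

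$$
\frac{kl(q'\|p')}{kl(q\|p)}\ge(1-\eta)^2\int_0^1\frac{1-u}{1-u+2\eta}du\ge(1-\eta)^2(1-\sqrt{2\eta})\ge1-2\sqrt\eta.\qquad\square
$$

### Covering the loss functions

The next lemma is the source of the improvement. Its square root is analogous to the one in Dudley's approximation of convex bodies [12]. The proof borrows the matching loss of [13] and its connection with the vectors $P(f_wz)$, known as Chow parameters (see [14]). It also uses convexly separated sequences [15], barycentric spanners [16], and Minty's parametrization of monotone sets [17].

**Lemma A.2.** *Let $d\ge3$, $\mu\ge1$, $0<\rho\le\frac12$ and $H=(2+\ln\mu)/\rho$. Let $P$ be any probability measure on the unit sphere. Distances below are in $L_2(P)$, and covering functions take values in $[0,1]$.*

*(a) There are at most $\mu^{d/2}H^{Cd}$ functions such that every $f_w$ with $\|w\|\le\mu$ is within $C\rho\sqrt{Pf_w}$ of one of them.*

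*(b) For each $p>0$, there are at most $\mu^{(d-2)/2}H^{Cd}$ functions such that every $f_w$ with $\|w\|\le\mu$ and $Pf_w\le p$ is within $C\rho\sqrt p$ of one of them.*

*Proof.* We have $(1+s^2)\phi(s)^2\le C\overline\Phi(s)$ on $\mathbb R$. In particular, $\sqrt{\overline\Phi}$ is Lipschitz. It follows that if $s'=\lambda s$ with $1\le\lambda\le1+\rho$, or if $s\le s'\le s+2\rho$, then

$$\overline\Phi(s')\le2\overline\Phi(s),\qquad(\overline\Phi(s')-\overline\Phi(s))^2\le C\rho^2\,\overline\Phi(s).\tag{5}$$

**(a)** If $\|w\|_\infty<\rho/\sqrt d$, the constant $1/2$ is a suitable approximation. Otherwise, multiplying $w$ by a factor in $[1,1+\rho]$ puts it in one of the slices

$$\{v:\|v\|\le2\mu,\ v_k=\pm(1+\rho)^j\rho/\sqrt d\},\qquad 1\le k\le d,\quad j\ge0.$$

At most $H^{Cd}$ slices are nonempty. By (5), it suffices to cover each one.

Put $\psi(s)=\int_s^\infty\overline\Phi$, $G(w)=P\psi(\langle w,z\rangle)$ and $\chi(w)=P(f_wz)$. Then $\|\chi(w)\|\le Pf_w$. Since $0\le\psi''\le\frac12$,

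$$\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge(\psi'(s')-\psi'(s))^2.$$

Integrating gives

$$G(v)-G(w)+\langle\chi(w),v-w\rangle\ge P(f_v-f_w)^2.\tag{6}$$

Fix a slice. Successively choose $w_i$ to minimize $G$ over the points $w$ of the slice that satisfy

$$P(f_w-f_{w_j})^2\ge\rho^2Pf_w\quad\text{for all }j<i.$$

These sets are compact and nested. If one is empty, the points already chosen give the required cover. For $j<i$ we have $G(w_j)\le G(w_i)$, so (6) gives

$$\langle\chi(w_i),w_j-w_i\rangle\ge\rho^2Pf_{w_i}.$$

Delete coordinate $k$ from $w_i/(2\mu)$ to get a point $a_i$ in the unit ball of $\mathbb R^{d-1}$. The last inequality provides unit vectors $u_i$ with

$$\langle u_i,a_i-a_j\rangle\ge\epsilon:=\rho^2/(2\mu)\quad\text{for all }j<i.$$

The cap $a_i+\{v:\|v\|\le1,\ \langle u_i,v\rangle>1-\epsilon\}$ misses the unit ball around each earlier $a_j$. These caps are therefore disjoint, and they lie in the ball of radius 2. Each contains a cylinder of height $\epsilon/2$ and radius $\sqrt{\epsilon/2}$. The unit ball of $\mathbb R^{d-1}$ has at most twice the volume of that of $\mathbb R^{d-2}$. So the number of chosen points is at most

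$$2^d(2/\epsilon)^{d/2}=(16\mu/\rho^2)^{d/2}.$$

**(b)** If $d>\ln\mu$, then $\mu\le e^d$ and (a) suffices. We may thus assume $d\le H$.

Let $A=\{w:\|w\|\le\mu,\ Pf_w\le p\}$. We may assume that $A$ contains a nonzero vector. Choose from $A$ a basis of its span with maximal absolute determinant, and repeat vectors if necessary to get $w_1,\dots,w_d$. By Cramer's rule, each $w\in A$ equals $\sum\alpha_iw_i$ with $|\alpha_i|\le1$.

The set $E=\{z:\langle w_i,z\rangle\le0\text{ for some }i\}$ has probability at most $2dp$. If $P(E)>0$, apply Haussler's bound to $P(\cdot\mid E)$ with radius $\rho^2/(2d)$. This covers the functions $f_w1_E$ within $\rho\sqrt p$ in $L_2(P)$ using $H^{Cd}$ functions. It remains to cover the functions $f_w1_{E^c}$, since the two covers can then be combined.

On $E^c$ define

$$s(z)=\sum_{i=1}^d\langle w_i,z\rangle\in(0,d\mu],\qquad\zeta_i(z)=\frac{\langle w_i,z\rangle}{s(z)}\in[0,1]\quad(i<d).$$

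With $b=\alpha_d$ and $a_i=\alpha_i-\alpha_d$, the function $f_w1_{E^c}$ equals

$$F_{a,b}=1_{E^c}\,\overline\Phi\big(s\,(b+\langle a,\zeta\rangle)\big),\qquad a\in[-2,2]^{d-1}.$$

We round this function twice.

First put $r=\rho/(d\mu)$. If $\|a\|_\infty<r$, raise $a_1$ to $r$. Otherwise multiply $(a,b)$ by a factor in $[1,1+\rho]$ so that $\|a\|_\infty=(1+\rho)^jr$ for an integer $j\ge0$. By (5), the function moves by at most $C\rho\sqrt p$ and has mean at most $2p$. Now $\|a\|_\infty\le3$, and some coordinate $a_k$ equals $\pm(1+\rho)^jr$.

Second, if the mean is below $\rho^2p$, approximate the function by zero. Otherwise increase $b$ until the mean is rounded down to a multiple of $\rho^2p$. The change is monotone, so its $L_1$ norm, and hence its squared $L_2$ norm, is at most $\rho^2p$.

Group the rounded functions by $k$, $a_k$ and their mean. There are at most $H^{Cd}$ groups. Take $F=F_{a,b}$ and $F'=F_{a',b'}$ in one group. Since $\overline\Phi$ is decreasing and $\frac12$-Lipschitz,

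$$(F-F')^2\le\frac{d\mu}{2}(F'-F)\big(b-b'+\langle a-a',\zeta\rangle\big).$$

On integration the term $b-b'$ disappears, because the means are equal. Let $\tau\in[-5,3]^{d-2}$ be the vector $a-P(F\zeta)/p$ with coordinate $k$ deleted, and define $\tau'$ likewise. Using $a_k=a'_k$ and $4\langle u,v\rangle\le\|u+v\|^2$, we obtain

$$P(F-F')^2\le\frac{d\mu}{2}\big\langle a-a',P(F'\zeta)-P(F\zeta)\big\rangle\le\frac{d\mu p}{8}\|\tau-\tau'\|^2.$$

Partition $[-5,3]^{d-2}$ into cubes of side at most $\rho/(d\sqrt\mu)$, and keep one function for each occupied cube. This covers the group within $\rho\sqrt p$ using at most $(9d\sqrt\mu/\rho)^{d-2}$ functions. $\square$

### The upper bound

**Lemma A.3.** *Let $d\ge3$, $\mu\ge1$ and $M=\mu^{(d-2)/2}\min\{\mu,\ln(en)\}$. For every $t\ge d$,*

$$\Pr\big(\exists\,\|w\|\le\mu:\ n\,kl(P_nf_w\|Pf_w)\ge t\big)\le M\,(2t/d)^{Cd}e^{-t}.$$

*Proof.* We may assume that $t/d$ exceeds a large absolute constant and that $t\ge\ln M\ge\frac d6\ln\mu$. Otherwise the right-hand side is at least one for large $C$. Put

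$$\kappa=(d/t)^2.$$

Thus $\kappa$ is small and $t\sqrt\kappa=d$. When $\rho$ is a fixed power of $\kappa$, the factor $H^{Cd}$ in Lemma A.2 is at most $(2t/d)^{C'd}$. Since $f_{-w}=1-f_w$, it suffices to consider vectors with $p_w:=Pf_w\le\frac12$.

**Step 1: reduction to a finite set.** Let $W$ be a maximal $\kappa/(2\mu)$-separated subset of $\{w:\|w\|\le\mu,\ p_w\le\frac12\}$. Then $|W|\le(5\mu^2/\kappa)^d$, so

$$U:=t+\ln|W|\le Ct.$$

Let $Z\sim\mathcal N(0,I)$. Regard $\xi_v(z)=1\{\langle v+Z,z\rangle\le0\}$ as an element of the Hilbert space of square integrable functions of $Z$. It satisfies $P\|\xi_v\|^2=p_v$ and $\|\xi_v-P\xi_v\|\le1$. Outside an event of probability $2e^{-t}$,

$$np_v\,\beta(\|R\xi_v\|/p_v)\le U\quad\text{for all }v\in W.\tag{7}$$

Suppose (7) holds and $n\,kl(P_nf_w\|p_w)\ge t$. Choose $v\in W$ within $\kappa/(2\mu)$ of $w$. The function $\ln\overline\Phi$ is $2\mu$-Lipschitz on $[-\mu,\mu]$, so $e^{-\kappa}\le p_v/p_w\le e^\kappa$. Lemma A.1(a) and the integral formula for $\beta$ give

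$$t\le16np_v\,\beta(|Rf_w|/p_v).$$

By (4) and (7), $\|R\xi_v\|\le C|Rf_w|$. The Gaussian change of measure formula reads

$$f_w(z)-f_v(z)=E_Z\Big[\xi_v(z)\big(e^{\langle w-v,Z\rangle-\|w-v\|^2/2}-1\big)\Big].$$

Cauchy–Schwarz now gives

$$|R(f_w-f_v)|\le\sqrt{e^{\|w-v\|^2}-1}\;\|R\xi_v\|\le C\kappa|Rf_w|.$$

By Lemma A.1(b), $n\,kl(P_nf_v\|p_v)\ge t_1$, where $t_1=t-Cd\ge t/2$.

For $w\in W$ and $\sigma\in\{-1,1\}$, write $p=p_w$, and let $\Delta>0$ solve $n\,kl(p+\sigma\Delta\|p)=t_1$. Discard pairs $(w,\sigma)$ for which there is no solution. Say that a pair *fails* if $\sigma Rf_w\ge\Delta$. It remains to bound the probability that some pair fails. The numbers $p$ and $\Delta$ are deterministic, and Lemma A.1(a) gives

$$t\le4n\Delta^2/p,\qquad t\le16np\,\beta(\Delta/p).\tag{8}$$

A pair with $\Delta/p>e^U$ has $\sigma=1$ and fails with probability at most $e^{-U}$, by Markov's inequality. Such pairs contribute at most $e^{-t}$ in total.

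**Step 2: pairs with $\Delta/p<\kappa$.** Here (8) implies

$$p\ge1/n,\qquad\sqrt{pt/n}\le2\Delta,\qquad t/n\le4\kappa\Delta.$$

Take $\rho=\kappa$. Use either Lemma A.2(a), or Lemma A.2(b) at the levels $2^{-j}$ with $1\le j\le\log_2n$, whichever gives fewer functions. We obtain $N\le M(2t/d)^{Cd}$ functions such that each $f_w$ under consideration is within $C\kappa\sqrt p$ of one of them, denoted $\varphi_w$. The standard deviation of $\varphi_w$ is at most $\sqrt{V(p)}+C\kappa\sqrt p$.

Apply Bernstein's bound with parameter $u\in(0,t]$ to the $N$ functions, and with parameter $U$ to the differences $f_w-\varphi_w$. Outside an event of probability $2Ne^{-u}+2e^{-t}$, all these $w$ satisfy

$$
|Rf_w|\le\sqrt{\frac{2V(p)u}{n}}+C\kappa\sqrt{\frac{pt}{n}}+\frac{Ct}{n}
\le\Delta\Big(\sqrt{\frac{u}{(1-\kappa)t_1}}+C\kappa\Big).
$$

The second inequality uses the last assertion of Lemma A.1(a). Choose $u=(1-C'\kappa)t_1$ with $C'$ large enough. Then the right-hand side is less than $\Delta$, and $u\ge t-C''d$. These pairs therefore contribute at most $M(2t/d)^{Cd}e^{-t}$.

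**Step 3: grouping the pairs with $\kappa\le\Delta/p\le e^U$.** For these pairs,

$$e^{-2U}\le np\le4t/\kappa^2,\qquad n\Delta\ge c.\tag{9}$$

The first inequality follows from (8), and the second from the lower bound in Lemma A.1(a). For the third, (4) and (8) give $t\le16n\Delta\ln(1+e^U)\le Cn\Delta t$.

Put $h_w=\min\{f_w,\kappa^2\}$. Apply Bennett's inequality to $f_w$ with $(b,v)=(1,p)$, and to $h_w$ with $(b,v)=(\kappa^2,\kappa^2p)$. Outside an event of probability $4e^{-t}$, all $w\in W$ satisfy

$$np\,\beta(|Rf_w|/p)\le U,\qquad np\,\beta(|Rh_w|/p)\le\kappa^2U.$$

By (4) and (8), this implies

$$|Rf_w|\le C\Delta,\qquad|Rh_w|\le C\kappa\Delta.\tag{10}$$

Group the pairs according to $\sigma$ and the integer parts of

$$\kappa^{-1}\ln p,\qquad\kappa^{-1}\ln(\Delta/p),\qquad\kappa^{-1}Ph_w/p.$$

By (9), there are at most $Ct^2/\kappa^3\le(2t/d)^{C'd}$ groups. Fix a group and a member $(w_0,\sigma)$, with parameters $p_0$ and $\Delta_0$. For $w$ in the group define

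$$F_w=f_w-h_w+Ph_{w_0}.$$

This function takes values in $[0,1]$. Each of $p/p_0$, $\Delta/\Delta_0$ and $PF_w/p_0$ is $1+O(\kappa)$. If (10) holds and a pair in the group fails, then some $w$ in the group satisfies

$$(1-C\kappa)\Delta_0\le\sigma RF_w\le C\Delta_0,\qquad P_nf_w\le C(p_0+\Delta_0).\tag{11}$$

Call this event $\mathcal E$.

**Step 4: bounding $\Pr(\mathcal E)$.** We use an enlarged ghost sample arranged in rows, in the manner of Catoni [18]. Let

$$m=1+\lceil\kappa^{-2}(1+\Delta_0/p_0)\rceil.$$

Draw an $n\times m$ array of independent points from $P$. Select one entry from each row, uniformly and independently. The selected entries form the sample. The others form an independent i.i.d. sample, with empirical measure $P'$. The whole array has empirical measure $\bar P=\frac1mP_n+(1-\frac1m)P'$.

Condition on a sample in $\mathcal E$, and fix a $w$ satisfying (11). Then

$$\operatorname{Var}(P'F_w)\le\frac{C\kappa^2p_0^2}{n(p_0+\Delta_0)}\le C'\kappa^2\min\{p_0,\Delta_0\}^2.$$

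Here we used $n\Delta_0\ge c$ from (9) and $p_0/n\le4\Delta_0^2/t$ from (8). By the inequalities of Chebyshev and Markov, with conditional probability at least $\frac12$ we have both

$$|(P'-P)F_w|\le C\kappa\min\{p_0,\Delta_0\}\quad\text{and}\quad P'f_w\le4p_w.$$

Together with (11) and the choice of $m$, these imply

$$\bar Pf_w\le Cp_0,\qquad|\bar PF_w-p_0|\le C\kappa p_0,\tag{12}$$

$$\sigma(P_n-\bar P)F_w=(1-\tfrac1m)\,\sigma(P_n-P')F_w\ge(1-C\kappa)\Delta_0.\tag{13}$$

So $\Pr(\mathcal E)$ is at most twice the probability that some member of the group satisfies (12) and (13).

Now condition on the array instead. This fixes the set $W'$ of members satisfying (12). Apply Lemma A.2(b) to $\bar P$, with level $Cp_0$ and $\rho=\kappa^5$, and keep one member of $W'$ from each occupied ball. We get $W''\subseteq W'$ with

$$|W''|\le\mu^{(d-2)/2}(2t/d)^{Cd},$$

such that each $w\in W'$ has a $v\in W''$ with $\bar P(f_w-f_v)^2\le C\kappa^{10}p_0$.

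We have $|F_w-F_v|\le|f_w-f_v|$. Moreover, $F_w-F_v$ vanishes outside $\{\max(f_w,f_v)>\kappa^2\}$, a set of $\bar P$-measure at most $Cp_0/\kappa^2$. Cauchy–Schwarz gives $\bar P|F_w-F_v|\le C\kappa^4p_0$. Since $P_n\le m\bar P$ and $\Delta_0\ge\kappa p_0$,

$$|(P_n-\bar P)(F_w-F_v)|\le C\kappa^2(p_0+\Delta_0)\le C'\kappa\Delta_0.$$

Thus if $w$ satisfies (13), so does $v$, with a larger constant. Lemma A.1(b), applied to $(q,p)=(p_0+\sigma\Delta_0,p_0)$, then gives

$$n\,kl(P_nF_v\|\bar PF_v)\ge(1-C\sqrt\kappa)t_1\ge t-C'd.$$

Given the array, $P_nF_v$ is an average of independent $[0,1]$-valued variables and has mean $\bar PF_v$. Hoeffding's inequality and a union bound over $W''$ show that

$$\Pr(\mathcal E)\le4\mu^{(d-2)/2}(2t/d)^{Cd}e^{C'd-t}.$$

Summing over the groups and adding the earlier exceptional probabilities proves the lemma. $\square$

*Proof of Theorem 3.1.* Put $A=\ln(M/\delta)$. For a sufficiently large $C'$, the choice $t=A+C'd\ln(2+A/d)$ makes the bound of Lemma A.3 at most $\delta$. Apply this with radius $2^j$ and confidence $\delta/(j(j+1))$ for each $j\ge1$, and take a union bound. If $2^{j-1}\le\mu\le2^j$, these replacements increase $A$ by at most $\frac d2\ln2+2\ln(j+1)$. This is absorbed by $Cd\ln\ell$. $\square$

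*Proof of Proposition 3.2.* We have $\ln(en)\le n+1$. If $\mu\ge d\ell^{2C}$, then

$$\tfrac d2\ln(1+\mu^2/d)>\tfrac d2\ln\mu+\tfrac d2\ln(\mu/d)\ge\tfrac d2\ln\mu+Cd\ln\ell.$$

This proves the first claim. For the second, the two complexity terms are asymptotic to $\frac{d-2}2\ln\mu$ and $d\ln\mu$. Also $\ln\ln(en)\le\frac{d-2}{2d}\ln(n+1)+O(1)$ uniformly in $n$. This bounds the upper limit, and $n=1$ attains it. $\square$

### The lower bound

*Proof of Theorem 3.3.* Put $\Lambda=\ln\nu$ and $\eta=\Lambda^{-2}$. By assumption, $\Lambda$ exceeds a large absolute constant. All labels will be $+1$.

We construct vectors $w_1,\dots,w_N$ of norm $\mu$, and events $A_1,\dots,A_N$ with probabilities $p_i$, such that

$$n^{-1/2}\le p_i\le\eta,\qquad P|f_{w_i}-1_{A_i}|\le C\eta p_i,\qquad P(A_i\cap A_j)\le\eta\sqrt{p_ip_j}\quad(i\ne j),\tag{14}$$

$$\ln N\ge\tfrac{d-2}{2}\ln\nu+\ln\min\{\mu,\ln(en)\}-Cd\ln\Lambda.\tag{15}$$

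**Case 1: $\mu\ge4d\Lambda^2$.** Here $\nu=\mu$. Set

$$k=d-2,\qquad\theta^2=\frac{d}{\eta\mu}\le\frac14,\qquad\epsilon=\eta\theta^k,\qquad J=\Big\lfloor\min\Big\{\theta^{-2},\frac{\ln n}{4\ln(1/\epsilon)}\Big\}\Big\rfloor.$$

Both $\eta$ and $\theta^2$ are at least $d/\mu$, so $\ln(1/\epsilon)\le\frac d2\ln(\mu/d)\le d\Lambda/2$. The assumption on $n$ gives $J\ge1$, and consequently

$$J\ge\frac{\min\{\mu,\ln(en)\}}{4d\Lambda^2}.$$

Draw $u$ uniformly from the unit ball of $\mathbb R^k$. Independently draw a level $I\in\{0,\dots,J\}$ with probabilities $\pi_i$ proportional to $\epsilon^i$. Let

$$x=(1,\ u,\ \|u\|^2-2I\theta^2).$$

Choose a set of centers in the ball of radius $\frac12$ with pairwise distances at least $\Lambda^2/\sqrt\mu=\theta\Lambda/\sqrt d$. By volume, we can choose at least $(\sqrt\mu/(2\Lambda^2))^k$ of them. For each center $v$ and each $1\le j\le J$, define

$$a=(\|v\|^2+(2j-1)\theta^2,\ -2v,\ 1),\qquad w=\mu a/\|a\|,\qquad A=\{I=j,\ \|u-v\|\le\theta\}.$$

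The number of pairs $(v,j)$ satisfies (15). The probability $p=\pi_j\theta^k$ of $A$ lies between $\epsilon^{J+1}\ge n^{-1/2}$ and $\eta$.

Events on different levels are disjoint. On a single level, the intersection of two of the balls lies in a ball about the midpoint of their centers. Its relative volume is at most

$$\big(1-\Lambda^2/(4d)\big)_+^{k/2}\le e^{-\Lambda^2/24}\le\eta.$$

It remains to check the middle condition in (14). We have $\|a\|\|x\|\le7$ and

$$\langle a,x\rangle=Y+2(j-I)\theta^2,\qquad Y=\|u-v\|^2-\theta^2.$$

The levels $I>j$ have total mass at most $2\pi_j\epsilon=2\eta p$.

The level $I=j-l$, with $l\ge1$, has mass $\pi_j\epsilon^{-l}$. On it, $f_w\le\overline\Phi(ld\Lambda^2/7)\le\epsilon^{2l}$. These levels also contribute at most $2\eta p$.

On level $j$, let $Z$ be an independent standard normal variable and put $b=7\eta|Z|/d$. Then

$$|f_w-1_A|\le\overline\Phi(\mu|Y|/7)\le\Pr\nolimits_Z(|Y|\le\theta^2b).$$

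For fixed $Z$,

$$\Pr\nolimits_u(|Y|\le\theta^2b)\le\theta^k\big[(1+b)^{k/2}-(1-b)_+^{k/2}\big]\le\theta^k\big[e^{7\eta|Z|/2}-1+7\eta|Z|\big].$$

The expectation over $Z$ is at most $C\eta\theta^k$. This proves (14).

**Case 2: $\mu<4d\Lambda^2$.** Since $\nu\le\mu$, we have $d\ge\nu/(4\Lambda^2)\ge\Lambda^2$. Put

$$T=\frac{\eta\mu}{4\sqrt d}\in\Big[\frac{\sqrt\nu}{4\Lambda^2},\ \sqrt d\Big].$$

Let $x=(1,Z/\sqrt d)$, with $Z$ standard Gaussian in $\mathbb R^{d-1}$. Choose at least $(T/\Lambda)^{d-2}$ unit vectors in $\mathbb R^{d-1}$ with pairwise distances at least $\Lambda/T$. They can be obtained by lifting a packing of the unit ball of $\mathbb R^{d-2}$ to a hemisphere. Since $\ln\mu\le Cd$, their number satisfies (15).

For each such vector $v$, define

$$a=(T/\sqrt d,\,-v),\qquad w=\mu a/\|a\|,\qquad A=\{\langle v,Z\rangle\ge T\}.$$

The probability $p=\overline\Phi(T)$ lies between $e^{-d}\ge n^{-1/2}$ and $\eta$. Averaging the defining inequalities of two different events shows that their intersection has probability at most

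$$\overline\Phi\Big(T\big/\sqrt{1-\Lambda^2/(4T^2)}\Big)\le e^{-\Lambda^2/8}\,\overline\Phi(T)\le\eta p.$$

Here we used that $e^{s^2/2}\overline\Phi(s)$ is decreasing.

The event $\|Z\|>4\sqrt d$ has probability at most $e^{-9d/2}\le\eta p$. Outside it, $\|a\|\|x\|\le6$. Therefore

$$P|f_w-1_A|\le\eta p+\phi(T)\int_{\mathbb R}e^{T|s|}\,\overline\Phi\Big(\frac{2T|s|}{3\eta}\Big)ds\le\eta p+C\eta\frac{\phi(T)}{T}\le C'\eta p.$$

This proves (14) in the second case.

**From the construction to a deviation.** Discard vectors if necessary so that $N\le\nu^d$ while (15) still holds. Then $N$ is large and $\ln(N/\delta)\le2d\Lambda$.

By (14), the mean $L_i$ and variance $\sigma_i^2$ of $f_{w_i}$ both equal $(1+O(\eta))p_i$. Also $\|f_{w_i}-1_{A_i}\|_{L_2(P)}\le C\sqrt{\eta p_i}$. Hence the variables

$$X_i=(L_i-f_{w_i})/\sigma_i$$

have pairwise correlations at most $r=C/\Lambda$ and are bounded by $Cn^{1/4}$.

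Let $(G_i)$ be a centered Gaussian vector with the same covariance, and define $s>0$ by $\overline\Phi(s)=8\delta/N$. Compare $(G_i)$ with $(\sqrt r\,Z_0+\sqrt{1-r}\,Z_i)$, where the $Z_i$ are independent standard normals. Slepian's inequality gives

$$\Pr\big(\max_iG_i>s\sqrt{1-r}\big)\ge\tfrac12(1-e^{-8\delta})\ge2\delta.$$

The assumption on $n$ implies $\ln N\le C(\ln n)^2$. The Gaussian approximation error is therefore at most $Cn^{-1/13}<\delta$. So with probability greater than $\delta$, some $i$ satisfies

$$L_i-P_nf_{w_i}>\sigma_is\sqrt{(1-r)/n}.$$

For $q<p$ we have $kl(q\|p)\ge(p-q)^2/(2p)$. The Gaussian tail estimate gives $s^2/2\ge\ln(N/\delta)-\ln\ln(N/\delta)-C$. For this $i$, it follows that

$$n\,kl_+(P_nf_{w_i}\|L_i)\ge(1-C/\Lambda)\frac{s^2}{2}\ge\ln\frac N\delta-C'd\ln\Lambda.$$

Combining this with (15) proves (3). $\square$

*Proof of Corollary 3.4.* If $\mu\ge d$, combine Theorems 3.1 and 3.3, noting that $\ell\le2+2\ln\mu$. If $\mu\le d$, combine Theorems 2.1 and 3.3. In that case $\ln\nu$, $\ln(n+1)$ and $\ln(1/\delta)$ are all $O(d)$. $\square$

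*Proof of Corollary 3.5.* Put $\theta=\sqrt{2\ln n}$. Apply Theorem 3.1 in $\mathbb R^{d+1}$ to the examples $z'=(z,1)/\sqrt2$, all labeled $+1$. The vector

$$w'=\sqrt2\,\theta\,(2\hat w/\gamma,\,-1)$$

has norm between $1$ and $4\theta/\gamma$, and $\langle w',z'\rangle=\theta(2\langle\hat w,z\rangle/\gamma-1)$. Since $\overline\Phi(\theta)\le1/n$,

$$P_nf_{w'}\le er_{\mathcal S,\gamma}(\hat w)+1/n,\qquad Pf_{w'}\ge er_{\mathcal D}(c_{\hat w})-1/n.$$

The claim follows because $kl_+$ is nonincreasing in its first argument and nondecreasing in its second. $\square$
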